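\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{times}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{booktabs}
\usepackage{cite}

\DeclareMathOperator{\tr}{tr}
\newcommand{\gPLI}{\textit{g}P\L{}I}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\title{\LARGE \bf
On the Exponential Convergence of Overparameterized Policy Optimization
for the Scalar LQR Problem: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We revisit a theorem of Wafi, de Oliveira and Sontag: when the gain of a
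scalar continuous-time linear quadratic regulator (LQR) is written as a
product of two vectors, the cost satisfies a global Polyak--\L{}ojasiewicz
inequality on certain invariant sets. We give a short, self-contained proof.
Completing a square and applying $2k_2k_1\le\|k_1\|^2+\|k_2\|^2$ gives one
estimate for all stabilizing controllers, and this estimate replaces the
constrained minimization in the original argument. As printed, the theorem is
false for some parameter values, both in its invariance claim and in its rate
for plants that are not open-loop stable. We determine these values exactly
and prove each claim for all the others. Our rate is strictly larger than the
printed one for stable plants, and is optimal for the remaining plants.
\end{abstract}

\section{Introduction}\label{sec:intro}

Policy optimization designs a controller by running a gradient method on its
parameters, and the linear quadratic regulator (LQR) is the standard problem
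on which to analyze it \cite{fazel}. The LQR cost is in general nonconvex, so
convergence rates are usually obtained from a Polyak--\L{}ojasiewicz
inequality \cite{polyak}, which bounds the optimality gap by a multiple of the
squared gradient. In continuous time, even the scalar integrator has no global
inequality of this kind, because its cost grows at high gain while its
gradient stays bounded \cite{sontag}.

A change of parameters can remove this obstruction. In \cite{automatica}, de
Oliveira, Siami and Sontag studied the gradient flow of the LQR cost when the
gain is a linear neural network. Wafi, de Oliveira and Sontag
\cite[Theorem~2]{wafi} then gave, for a scalar plant and one hidden layer, a
global inequality with explicit constants on a family of unbounded sets
$\KK_\gamma$.\footnote{We refer throughout to the October 2025 arXiv text of
\cite{wafi}. We have not compared it with the later conference version.}
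Their proof, the only one we know, writes the ratio of squared gradient to
optimality gap as a product of two functions and minimizes each. The second
minimization locates a critical point, separates three cases according to the
sign of the plant parameter, and splits one case again according to whether a
constraint is active. For the invariance of $\KK_\gamma$ they refer to
\cite{automatica}.

In this paper we show that no minimization is needed. The original proof
eliminates the squared norm $N$ of the weights in favor of the gain $\kk$. We
eliminate the gain instead, using $2\kk\le N$. What is left is a monotone
function of $N$ alone, into which two immediate lower bounds for $N$ can be
substituted.

Several ingredients come from earlier work, although we prove everything we
use. The product formula for the ratio is, up to a constant factor, that of
\cite{wafi}. The identity relating $N$, the gain and the imbalance is also
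used there. For the role of imbalance in convergence rates see
\cite{min,jatkar}, and see \cite{uribe} for the same identity in a
discrete-time scalar LQR with ReLU policies. Our invariance argument and the
bound $N\ge\gamma/2$ are those of de Oliveira, Siami and Sontag
\cite[Theorem~2]{iss} for the squared loss, carried over to the LQR cost. Our
contributions are the estimate in Proposition~\ref{prop:key}, the short proof
it gives, and the exact range of validity of the theorem.

Section~\ref{sec:framework} fixes terminology and shows the idea on the
integrator. Section~\ref{sec:lqr} states the original theorem and our results,
and Section~\ref{sec:numerical} evaluates them on examples that can be checked
by hand. Section~\ref{sec:conclusion} concludes, and the proofs are in the
Appendix.

\section{Theoretical Framework}\label{sec:framework}

\subsection{Preliminaries}

Let $\LL$ be a smooth function on an open set
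$\mathcal{X}\subseteq\mathbb{R}^n$, with finite infimum $\underline{\LL}$.
Write $\theta:=\LL-\underline{\LL}$ for the optimality gap.

\begin{definition}[global Polyak--\L{}ojasiewicz inequality]
We say that $\LL$ satisfies a \gPLI{} with constant $\mu>0$ on
$S\subseteq\mathcal{X}$ if $\|\nabla\LL\|^2\ge\mu\theta$ at every point of
$S$.
\end{definition}

Along the gradient flow $\dot k=-\nabla\LL(k)$ we have
$\dot\theta=-\|\nabla\LL\|^2$. A solution that stays in such a set $S$
therefore obeys
\begin{equation}\label{eq:decay}
  \theta(t)\le e^{-\mu t}\,\theta(0).
\end{equation}

\subsection{Motivating example}

The integrator $\dot x=u$, with $u=-\kk x$ and unit weights, has cost
$J(\kk)=(1+\kk^2)/(2\kk)$ for $\kk>0$, with minimum $1$. Here
\[
  J'(\kk)^2=\frac{(1+1/\kk)^2}{2\kk}\,\big(J(\kk)-1\big).
\]
The coefficient decays like $1/(2\kk)$, so $J$ satisfies no \gPLI{} on
$(0,\infty)$. Now write $\kk=k_2k_1$. The chain rule multiplies the squared
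gradient by $k_1^2+k_2^2\ge2\kk$, which cancels the decay and gives a \gPLI{}
with constant $1$. For a general scalar plant, the same calculation works with
a shift in the denominator.

\section{The Overparameterized LQR Problem}\label{sec:lqr}

We use the setting of \cite{wafi}.

\begin{problem}\label{prob}
Fix $a\in\mathbb{R}$, $q,r>0$ and an integer $\kappa\ge1$. The plant
$\dot x=ax+u$, $x(0)=1$, is controlled by $u=-\kk x$, where $\kk:=k_2k_1$ and
$k_1,k_2^\top\in\mathbb{R}^\kappa$. On the stabilizing set
$\KK:=\{(k_1,k_2)\mid\kk>a\}$, minimize $\LL(k_1,k_2):=J(\kk)$, where
\[
  J(\kk):=\int_0^\infty(qx^2+ru^2)\,dt=\frac{q+r\kk^2}{2(\kk-a)}.
\]
\end{problem}

The gradient flow of $\LL$ is
\begin{equation}\label{eq:flow}
  \dot k_1=-J'(\kk)\,k_2^\top,\qquad \dot k_2^\top=-J'(\kk)\,k_1 .
\end{equation}
We write
\begin{gather*}
  N:=\|k_1\|^2+\|k_2\|^2,\qquad d:=\|k_1+k_2^\top\|^2,\\
  \KK_\gamma:=\{(k_1,k_2)\in\KK\mid d\ge\gamma\},\qquad b:=\max(-a,0),
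\end{gather*}
and $\kk^*:=a+\sqrt{a^2+q/r}$ for the optimal gain. Note that
$\kk^*>\max(0,a)$.

\begin{definition}[imbalance measure \cite{wafi}]
With $\mathcal{C}:=k_1k_1^\top-k_2^\top k_2$, the imbalance of $(k_1,k_2)$ is
$c:=2\tr[\mathcal{C}^2]-(\tr[\mathcal{C}])^2$.
\end{definition}

Theorem~2 of \cite{wafi} makes two claims for every $\gamma>\max(0,4a)$:
\begin{itemize}
\item[(A)] the set $\KK_\gamma$ is forward invariant under \eqref{eq:flow};
\item[(B)] $\|\nabla\LL\|^2\ge\mu_\gamma(c)\,\theta$ on $\KK_\gamma$.
\end{itemize}
After simplifying square roots, the constant in (B) is
\[
  \mu_\gamma(c):=\frac r4\cdot
  \begin{cases}
    \dfrac{\sqrt{4c+\gamma^2}}{\gamma-4a}, & a\ge0,\\[1em]
    \dfrac{\gamma^2+c}{\gamma^2-c+4b\gamma}, & a<0,\ c<\tilde c,\\[1em]
    \sqrt{\dfrac{c}{4b^2+c}}, & a<0,\ c\ge\tilde c,
  \end{cases}
\]
where $\tilde c:=b\gamma^2/(b+\gamma)$. Our proof rests on the following
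estimate, which involves neither $\gamma$ nor $c$ and holds for every $a$.

\begin{proposition}\label{prop:key}
At every point of $\KK$ we have $N>2a$ and
\begin{equation}\label{eq:key}
  \|\nabla\LL\|^2\ \ge\ \frac{rN}{N-2a}\;\theta .
\end{equation}
\end{proposition}

On $\KK_\gamma$, the number $2N$ is at least $\gamma$ and at least $2\sqrt c$.
Substituting these bounds gives the rate in the main result.

\begin{theorem}\label{thm:main}
In Problem~\ref{prob}, let $\gamma>\max(0,4a)$ and
$\gamma':=\min(\gamma,4\kk^*)$.
\begin{enumerate}
\item Every solution of \eqref{eq:flow} that starts in $\KK_\gamma$ exists for
all $t\ge0$ and stays in $\KK_{\gamma'}$. In particular, $\KK_\gamma$ is
forward invariant if $\gamma\le4\kk^*$.
\item On $\KK_\gamma$ we have $\|\nabla\LL\|^2\ge\nu_\gamma(c)\,\theta$, where
\[
  \nu_\gamma(c):=r\left(1+\frac{4b}{\max(\gamma,2\sqrt c)}\right)^{-1}.
\]
If $a<0$, then $\nu_\gamma(c)>\mu_\gamma(c)$. If $a\ge0$, then
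$\nu_\gamma(c)=r$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} gives (A) unless $\gamma>4\kk^*$, and it gives (B)
unless $a\ge0$ and $\mu_\gamma(c)>r$. In these two situations the printed
claims are false.

\begin{proposition}\label{prop:sharp}
In Problem~\ref{prob}, let $\gamma>\max(0,4a)$.
\begin{enumerate}
\item If $\gamma>4\kk^*$, then $\KK_\gamma$ is not forward invariant.
\item If $a\ge0$ and $c_0\ge0$, then no \gPLI{} with a constant larger than
$r$ holds on $\KK_\gamma\cap\{c=c_0\}$.
\end{enumerate}
\end{proposition}

Thus Theorem~\ref{thm:main} contains (A) for every choice of parameters for
which (A) is true, and contains (B) on every level set of $c$ on which (B) is
true. For $a\ge0$, the proof in \cite{wafi} establishes the constant $r/4$.
The first branch of $\mu_\gamma$ enters that proof as an upper bound on one
factor, not as a lower bound.

Neither correction affects the conclusion of \cite{wafi} that the cost
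converges exponentially from almost every initialization.

\begin{corollary}\label{cor}
Let $\gamma>\max(0,4a)$. Then $\LL$ satisfies a \gPLI{} on $\KK_\gamma$ with
constant $r\min\{1,\gamma/(\gamma-4a)\}$. Every solution that starts in
$\KK_\gamma$ with imbalance $c$ obeys
\[
  \theta(t)\le e^{-\nu_{\gamma'}(c)\,t}\,\theta(0),\qquad t\ge0 .
\]
If $a\ge0$, then $\theta(t)\le e^{-rt}\theta(0)$ for every solution in $\KK$.
\end{corollary}

The uniform constant is four times that of \cite[Corollary~1]{wafi}. For
$a<0$, the only initializations that lie in no $\KK_\gamma$ are those with
$k_1=-k_2^\top$.

\section{Numerical Results}\label{sec:numerical}

The values below come from closed formulas, not from simulation. We first
illustrate Proposition~\ref{prop:sharp} on the integrator, with $a=0$,
$q=r=1$ and $\kappa=1$. Here $\kk^*=1$, and at $\kk=4$ we have $J'=15/32$ and
$\theta=9/8$.

For (A), take $\gamma=16$ and $(k_1,k_2)=(2,2)$. Then $d=16$ and
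$\dot d=-15$, so the solution leaves $\KK_{16}$ at once.

For (B), take $\gamma=1$ and $(k_1,k_2)=(4,1)$. Then $d=25$, $N=17$ and
$c=225$, and
\[
  \frac{\|\nabla\LL\|^2}{\theta}=\frac{425}{128}<3.4,\qquad
  \mu_1(225)=\frac{\sqrt{901}}{4}>7.5 .
\]
Since $\KK_1$ is invariant, this failure is independent of the first.

Table~\ref{tab} compares the two constants for a stable plant, where both are
valid.

\begin{table}[h]
\centering
\caption{Constants for $a=-1$, $r=1$, $\gamma=4$ (so $\tilde c=3.2$).}
\label{tab}
\begin{tabular}{lccccc}
\toprule
$c$ & $0$ & $1$ & $4$ & $16$ & $64$\\
\midrule
$\mu_\gamma(c)$ & $0.125$ & $0.137$ & $0.177$ & $0.224$ & $0.243$\\
$\nu_\gamma(c)$ & $0.500$ & $0.500$ & $0.500$ & $0.667$ & $0.800$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Work}\label{sec:conclusion}

The scalar LQR cost lacks a \gPLI{} because of a factor $1/(2\kk-2a)$, and
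factoring the gain compensates with a factor $N\ge2\kk$. This observation,
together with the sign of $\dot d$, proves Theorem~2 of \cite{wafi} on its
whole range of validity. Our argument uses the closed form of the scalar cost,
and it does not cover the multivariable plants simulated in \cite{wafi}. A
matrix analogue of \eqref{eq:key} would be a natural first step toward that
case.

\begin{thebibliography}{9}

\bibitem{fazel}
M.~Fazel, R.~Ge, S.~M. Kakade, and M.~Mesbahi, ``Global convergence of policy
gradient methods for the linear quadratic regulator,'' in \emph{Proc. ICML},
2018.

\bibitem{polyak}
B.~T. Polyak, ``Gradient methods for minimizing functionals,'' \emph{Zh.
Vychisl. Mat. Mat. Fiz.}, vol.~3, pp.~643--653, 1963.

\bibitem{sontag}
E.~D. Sontag, ``Some remarks on gradient dominance and LQR policy
optimization,'' arXiv:2507.10452, 2025.

\bibitem{automatica}
A.~C.~B. de~Oliveira, M.~Siami, and E.~D. Sontag, ``Convergence analysis of
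gradient flow for overparameterized LQR formulations,'' \emph{Automatica},
2025.

\bibitem{wafi}
M.~K. Wafi, A.~C.~B. de~Oliveira, and E.~D. Sontag, ``On the (almost) global
exponential convergence of the overparameterized policy optimization for the
LQR problem,'' arXiv:2510.02140, October 2025. Conference version in
\emph{Proc. ACC}, 2026.

\bibitem{min}
H.~Min, S.~Tarmoun, R.~Vidal, and E.~Mallada, ``Convergence and implicit bias
of gradient flow on overparametrized linear networks,'' arXiv:2105.06351,
2021.

\bibitem{jatkar}
A.~C.~B. de~Oliveira, D.~D. Jatkar, and E.~D. Sontag, ``On the convergence of
overparameterized problems: Inherent properties of the compositional structure
of neural networks,'' in \emph{Proc. L4DC}, PMLR vol.~331, pp.~1088--1107,
2026.

\bibitem{uribe}
J.~A. Rodriguez-Gil and C.~A. Uribe, ``Exact mirror geometry of ReLU policy
gradient for homogeneously constrained LQR: The scalar case,''
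arXiv:2612.46968.

\bibitem{iss}
A.~C.~B. de~Oliveira, M.~Siami, and E.~D. Sontag, ``On the ISS property of the
gradient flow for single hidden-layer neural networks with linear
activations,'' arXiv:2305.09904, 2023.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection*{Proof of Proposition~\ref{prop:key}}

Put $y:=\kk-a>0$ and $s:=\kk^*-a>0$. Then $q+r\kk^2=r(y^2+2ay+s^2)$, so
\begin{equation}\label{eq:square}
  J=r\kk^*+\frac{r(y-s)^2}{2y},\qquad J'=\frac{r(y^2-s^2)}{2y^2}.
\end{equation}
Hence $\theta=r(y-s)^2/(2y)$, and by the chain rule
\begin{equation}\label{eq:exact}
  \|\nabla\LL\|^2=N\,(J')^2=\Big(1+\frac sy\Big)^2\,\frac{rN}{2y}\;\theta .
\end{equation}
The first factor on the right is at least $1$, and $2\kk\le N$ gives
$0<2y\le N-2a$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

Since $\tr[\mathcal{C}]=\|k_1\|^2-\|k_2\|^2$ and
$\tr[\mathcal{C}^2]=\|k_1\|^4+\|k_2\|^4-2\kk^2$, we have $c=N^2-4\kk^2$. Also
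$d=N+2\kk$ and $2|\kk|\le N$. Therefore
\begin{equation}\label{eq:facts}
  4\kk\le d\le2N,\qquad 0\le c\le N^2 .
\end{equation}

\textbf{Invariance.} The cost does not increase along a solution, so $\kk$
stays in a compact subset of $(a,\infty)$. Then \eqref{eq:flow} is a linear
system with a bounded coefficient, and the solution exists in $\KK$ for all
$t\ge0$. Adding the two equations in \eqref{eq:flow} gives
\begin{equation}\label{eq:ddot}
  \dot d=-2J'(\kk)\,d .
\end{equation}
Whenever $d<\gamma'$, we have $\kk<\kk^*$ by \eqref{eq:facts}, so $J'<0$ by
\eqref{eq:square}, and $\dot d\ge0$. Since $d(0)\ge\gamma'$, it follows that
$d$ never falls below $\gamma'$.

\textbf{Rate.} On $\KK_\gamma$, \eqref{eq:facts} gives
$2N\ge\max(\gamma,2\sqrt c)$. Thus
\[
  \frac{N-2a}{N}\le1+\frac{4b}{2N}\le\frac{r}{\nu_\gamma(c)},
\]
and \eqref{eq:key} yields $\|\nabla\LL\|^2\ge\nu_\gamma(c)\,\theta$.

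\textbf{Comparison with the printed constant.} If $a\ge0$, then $b=0$ and
$\nu_\gamma(c)=r$. Let $a<0$. For $c\ge\tilde c$,
\[
  \frac{r}{\mu_\gamma(c)}=4\sqrt{1+\frac{4b^2}{c}}
  >1+\frac{2b}{\sqrt c}\ge\frac{r}{\nu_\gamma(c)} .
\]
For $c<\tilde c$, we have $c<b\gamma$ and $c<\gamma^2$, so
\[
  \frac{r}{\mu_\gamma(c)}>4\,\frac{\gamma^2+3b\gamma}{2\gamma^2}
  >1+\frac{4b}{\gamma}\ge\frac{r}{\nu_\gamma(c)} .
\]
In both cases $\nu_\gamma(c)>\mu_\gamma(c)$. \qed

\subsection*{Proof of Proposition~\ref{prop:sharp}}

For the first claim, take $k_1=k_2^\top$ with $\|k_1\|^2=\gamma/4$. Then
$d=\gamma$ and $\kk=\gamma/4>\kk^*$. By \eqref{eq:square} and \eqref{eq:ddot},
$\dot d<0$, so the solution leaves $\KK_\gamma$.

For the second, fix a unit vector $e$ and take
$k_1=(z^2+\sqrt{c_0})^{1/2}e$ and $k_2=ze^\top$. This point has $c=c_0$, and
it lies in $\KK_\gamma$ for all large $z$. As $z\to\infty$, we have
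$y\to\infty$ and $N/(2y)\to1$. By \eqref{eq:exact},
$\|\nabla\LL\|^2/\theta\to r$. \qed

\subsection*{Proof of Corollary~\ref{cor}}

The uniform constant is $\nu_\gamma(0)$, which is at most $\nu_\gamma(c)$.
Along \eqref{eq:flow} we have $\dot N=-4\kk J'$ and $\dot\kk=-NJ'$, so
$c=N^2-4\kk^2$ is constant. The solution stays in $\KK_{\gamma'}$, and
$\gamma'>\max(0,4a)$, so Theorem~\ref{thm:main} and \eqref{eq:decay} give the
decay estimate. If $a\ge0$, then \eqref{eq:key} gives a \gPLI{} with constant
$r$ on all of $\KK$. \qed

\begin{remark}[The factor of four]
\normalfont
The formula for $J'$ in terms of $\kk-\kk^*$ in the appendix of \cite{wafi} is
half the true derivative. This costs a factor of four in the rate, and it is
why rough bounds suffice in our comparison. With that factor restored, the
minimization in \cite{wafi} gives the constant $4\mu_\gamma(c)$ for $a<0$.
This sharper constant is not needed above, but it also has a short proof.

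Put $\lambda:=r/(4\mu_\gamma(c))$. By \eqref{eq:exact}, it suffices to show
$2y\le\lambda N$. Since $2N=d+c/d$ and $4\kk=d-c/d$, this reads
\[
  (\lambda-1)\,d+(\lambda+1)\,\frac cd\ \ge\ 4b .
\]
For $c\ge\tilde c$, we have $(\lambda^2-1)c=4b^2$, and this is the inequality
of arithmetic and geometric means. For $c<\tilde c$, equality holds at
$d=\gamma$, and on $d\ge\gamma$ the left side has slope at least
\[
  (\lambda-1)-(\lambda+1)\frac{c}{\gamma^2}
  =\frac{4(b+\gamma)(\tilde c-c)}{\gamma(\gamma^2+c)}>0 .
\]
\end{remark}

\end{document}
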